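# NP-Hardness of Problems of the Least Squares Type: Singular Cycles and the Lorenz Equations

Claude

*Autonomous unpublished manuscript*

## Introduction

This paper deals with the cost of fitting a solution of an ordinary differential equation to observations. Fix an equation $dx/dt=X(x,p)$, and let $x(t;\eta,p)$ be its solution with initial value $\eta$. Given times $t_j$ and vectors $d_j$, one seeks $\eta$ and $p$ such that

$$J(\eta,p)=\frac12\sum_{j=1}^N\|x(t_j;\eta,p)-d_j\|^2=\text{minimum}.$$

Banks and Groome [3] treated such problems by quasilinearization, Urabe [17] by Newton's method, and Mitsui [11] by the initial-value adjusting method. Their analyses are local: a good starting value must be supplied. For unstable equations $J$ is observed to have many local minima [4], [13]. Multiple shooting [1] and gradual lengthening of the interval [13] are used to avoid them, often with the Lorenz equations as the test problem. These works leave open whether some method can always find a good fit quickly. The hardness results known to us either let the dimension grow [6] or use systems designed to simulate a computer [12].

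We show that, unless P = NP, no such method exists for the Lorenz equations

$$x'=\sigma(y-x),\qquad y'=\rho x-y-xz,\qquad z'=xy-bz,$$

when the unknown parameters range over $1/3\le\sigma\le20$, $2\le\rho\le100$, $b_0\le b\le5$, with $b_0>0$ small and fixed. *For each $0<\alpha<1$ it is NP-hard to distinguish $\inf J\le N^{-1/\alpha}$ from $\inf J\ge N^{1-\alpha}$.* This holds although the whole state is observed, the interval has length $O(N)$, and every number has $O(\log N)$ digits. The result concerns the worst case, and the observation times have gaps. The hard instances have $b$ small, $\sigma$ near $1/3$ and $\rho$ near $65$. We do not prove hardness when $\sigma=10$ and $b=8/3$ are held fixed.

The cause is a general one. We prove the same statement for every smooth family in $\mathbf R^3$ which unfolds a nondegenerate singular cycle and has bounded separatrices (Assumptions 1 and 2). As in kneading theory [8], the parameter writes a word on the separatrix of a saddle. Data which keep a solution near the saddle for a long time force it to replay this word. The unobserved moment of departure decides where the word is read. We let these moments be the colours of the vertices of a graph.

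The reduction is described in §1 and justified in §§2 and 3. In §4 we verify the assumptions for the Lorenz equations, without machine computation.

## §1. The Problem and the Reduction Algorithm

Consider

$$(1.1)\qquad \frac{dx}{dt}=X(x,p),\qquad x\in\mathbf R^3,\quad p\in\mathscr P,$$

where $X$ is of class $C^\infty$ and $\mathscr P$ is a compact set in a Euclidean space. Both are fixed. A *data set* consists of rational numbers $0=t_1<\dots<t_N$ and vectors $d_j\in\mathbf Q^3$. Put

$$J^*=\inf\{J(\eta,p);\ \eta\in\mathbf R^3,\ p\in\mathscr P\},$$

where $J=\infty$ if the solution does not exist on $[0,t_N]$. We make two assumptions, which are in force throughout §§2 and 3.

**Assumption 1.** For every $p\in\mathscr P$ the origin $O$ is a hyperbolic equilibrium with one-dimensional unstable manifold $W^u(O)$. These manifolds lie in a bounded set independent of $p$.

**Assumption 2.** $\mathscr P$ contains a segment, which we identify with a real interval. At an interior point $p_0$ of this segment the following hold.

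(i) The eigenvalues at $O$ are real and satisfy $\lambda_{ss}<\lambda_s<0<\lambda_u$. We denote the eigenlines by $E^{ss},E^s,E^u$.

(ii) There is a hyperbolic periodic orbit $\gamma$ of saddle type with a transverse homoclinic orbit.

(iii) $W^u(\gamma)$ meets $W^s(O)$ transversally along an orbit which is not in the strong stable manifold of $O$.

(iv) A branch $\Gamma$ of $W^u(O)$ lies in $W^s(\gamma)$. The invariant field of planes $\Lambda$ along $\Gamma$ which tends to $E^s\oplus E^u$ as $t\to-\infty$ is transverse to $W^s(\gamma)$.

(v) As $p$ passes $p_0$, the branch $\Gamma$ crosses $W^s(\gamma)$ with nonzero speed.

Cycles between an equilibrium and a periodic orbit are called *singular cycles* [2].

The source of hardness is a theorem of Zuckerman [18, Theorem 1.2]: *for each $\epsilon>0$ it is NP-hard to approximate the chromatic number $\chi(G)$ of a graph with $n$ vertices within the factor $n^{1-\epsilon}$.*

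Our algorithm uses integers $\nu,\mu,C_0$, a rational $\delta>0$ and rational points $A_0,B_0$. They will be fixed independently of the graph. Let $G$ have vertices $v=1,\dots,n$ and edges $e=1,\dots,m$. We may suppose that $n$ is large. Put $D=n^5$.

*Step 0.* Set $q=1$.

*Step 1.* List all $(\Theta,\Pi,A,B)\in\mathbf R\times\mathbf R\times\mathbf R^3\times\mathbf R^3$ whose coordinates are multiples of $n^{-\mu}$ and which satisfy

$$(1.2)\qquad 1\le\Theta\le C_0\log n,\quad 2D\le\Pi\le C_0D,\quad \|A-A_0\|\le\delta,\quad\|B-B_0\|\le\delta .$$

*Step 2.* For each member of the list form a data set consisting of *passes* $i=1,\dots,n^{\nu+1}$. Pass $i$ belongs to the vertex $v\equiv i\pmod n$. With

$$(1.3)\qquad T_i=(i-1)\Pi+D+(q+1)\Theta,$$

it prescribes

- (a) the value $O$ at the times $(i-1)\Pi+j$, $j=0,\dots,D$;
- (b) the value $A$ at the time $T_i$;
- (c) for each edge $e$ containing $v$, at the time $T_i+eq\Theta$, the value $A$ if $v$ is the smaller end of $e$, and the value $B$ otherwise.

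*Step 3.* Submit each data set to a procedure which answers "small" if $J^*\le N^{-1/\alpha}$ and "large" if $J^*\ge N^{1-\alpha}$. In other cases either answer is allowed.

*Step 4.* If some answer is "small", or if $q=n$, output $q$. Otherwise increase $q$ by one and go to Step 1.

The number $L=(q+1)\Theta+mq\Theta$ is $O(n^3\log n)=o(D)$. Hence the passes do not overlap, and

$$(1.4)\qquad n^{\nu+6}\le N\le2n^{\nu+6},\qquad t_{j+1}-t_j\ge1,\qquad t_N\le C_0N .$$

Apart from the calls in Step 3, the algorithm takes polynomial time. It never integrates (1.1).

In §§2 and 3 the letters $c,C$ denote positive constants independent of $n$ and $G$.

## §2. Solutions with Small Residual

We first show that a good fit yields a colouring.

**Lemma 1.** *Let $A^*\ne O$ and $B^*\ne A^*$. For every sufficiently small $\delta$ there is $C_1$ with the following property. If $n$ is large, and a data set of Step 2 satisfies $\|A-A^*\|,\|B-B^*\|\le2\delta$ and $J^*<\delta^2n^\nu/2$, then*

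$$\chi(G)\le C_1q\Theta .$$

*Proof.* Parametrize the two branches of $W^u(O)$ as solutions $\Gamma_p^\pm(t)$, so that the points with $t\le0$, together with $O$, form a local unstable manifold of uniform size inside $\|x\|\le\|A^*\|/2$. By hyperbolicity and the compactness of $\mathscr P$, there is $r>0$ such that a solution which stays in $\|x\|\le r$ for a time $D$ ends within $Ce^{-cD}$ of this local manifold.

Take $\delta$ so small that $\|x(0)\|\le\delta$ implies $\|x(t)\|\le r$ on $[0,1]$, and that

$$10\delta<\min\{\|A^*\|,\|A^*-B^*\|\}.$$

Choose $(\eta,p)$ with $J<\delta^2n^\nu/2$. Fewer than $n^\nu$ residuals have norm at least $\delta$. So in one of the $n^\nu$ successive groups of $n$ passes, all residuals are less than $\delta$.

Let $i$ be the pass of this group belonging to $v$. By (a), the point $x(T_i-(q+1)\Theta)$ is within $Ce^{-cD}$ of a point $y$ of the local unstable manifold. By Assumption 1 and Gronwall's lemma, $x$ stays within $Ce^{-cD+CL}<\delta$ of the solution through $y$ for a further time $L$.

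By (b), the latter solution is within $4\delta$ of $A^*$ at the time $T_i$, so it has left the local manifold. Consequently there are a sign $s_v$ and a number $0<\vartheta_v\le(q+1)\Theta$ such that

$$(2.1)\qquad \|x(T_i+t)-\Gamma_p^{s_v}(\vartheta_v+t)\|<\delta\qquad(0\le t\le mq\Theta).$$

Let $M$ bound $\|X\|$ on the unstable manifolds, and give $v$ the colour $(s_v,\lfloor M\vartheta_v/\delta\rfloor)$. At most $C_1q\Theta$ colours are used. If the ends of an edge $e$ had the same colour, then (c) and (2.1) at $t=eq\Theta$ would give $\|A-B\|\le5\delta$. But $\|A-B\|>6\delta$. □

## §3. Construction of a Fitting Solution

We now turn a colouring into a solution. In this section $p$ lies in a small interval $I=[p_-,p_+]$ about $p_0$, interior to the segment of Assumption 2.

Let $\omega=\omega(p)$ be a fixed even multiple of the period of $\gamma$, so large that one nontrivial multiplier for the time $\omega$ exceeds $4$ and the other lies in $(0,1/4)$. Choose $A(p)\in\gamma$ smoothly. Let $w^u(u)$ and $w^s(s)$ be the local strong unstable and strong stable curves of the time-$\omega$ map, with $w^u(0)=w^s(0)=A(p)$.

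The surface $w^u(u)+w^s(s)-A(p)$ is a cross-section with coordinates $(u,s)$. Denote by $f(u,s)=(\bar u,\bar s)$ the return map with return time near $\omega$. Both axes are invariant, and on them the return time equals $\omega$. Therefore

$$(3.1)\qquad \text{the return time is }\ \omega+O(|us|).$$

After rescaling the coordinates we have, on $Q=[-1,1]^2$,

$$(3.2)\qquad \frac{\partial\bar u}{\partial u}\ge3,\quad \Big|\frac{\partial\bar u}{\partial s}\Big|\le|u|,\quad \Big|\frac{\partial\bar s}{\partial u}\Big|\le|s|,\quad \Big|\frac{\partial\bar s}{\partial s}\Big|\le\frac12 .$$

By a *wait* $f^k$ we mean $k$ successive returns inside $Q$. Its $j$-th point satisfies

$$(3.3)\qquad |u|\le2^{j-k},\qquad|s|\le2^{-j}.$$

All orbits considered below stay in a fixed bounded neighbourhood of the orbits named in Assumption 2. A *link* is such an orbit segment from a point $(u^-,0)$ to a point $(0,s^+)$, where $|u^-|,|s^+|\le1/2$. We use the same letter $E$ for a link and for the Poincaré map along it. The link has *size* $T\ge1$ if its flight time $t_E$ is at most $T$ and

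$$(3.4)\qquad |\partial_u(u\circ E)(u^-,0)|\ge e^{-T}.$$

By Gronwall's lemma, $E$ and its flight time are then defined on a disc of radius $e^{-CT}$ about $(u^-,0)$. Their first two derivatives are bounded there by $e^{CT}$.

Assumption 2 (ii) provides a link $H$ of bounded size, depending smoothly on $p$. Call its initial point $B(p)$. Then $B(p)\neq A(p)$.

We now fix $\delta$ by Lemma 1, with $A^*=A(p_0)$ and $B^*=B(p_0)$. We choose $A_0,B_0$ within $\delta/4$ of these points, and shrink $I$ so that $A(p),B(p)$ also stay within $\delta/4$ of them.

The next lemma is a quantitative form of the usual shooting argument.

**Lemma 2.** *There is $C_2$ with the following property. Let $E_1,\dots,E_l$ be links, and let $k_0,\dots,k_l\ge k\ge C_2$ be integers such that $k_{i-1}$ and $k_i$ are at least $C_2$ times the size of $E_i$. Then every path in $Q$ joining $u\le-2^{-k}$ to $u\ge2^{-k}$ contains a point whose orbit performs*

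$$f^{k_0},\ E_1,\ f^{k_1},\ \dots,\ E_l,\ f^{k_l}$$

*in this order and ends on $u=0$. The orbit follows each link within $2^{-k/3}$, both in position and in flight time. Any $j$ successive returns in a wait take the time $j\omega$, up to $2^{-k/3}$. If all the links are $H$, then $p$ may vary continuously along the path.*

*Proof.* By (3.2), if a path in $Q$ joins $u\le-2^{-j}$ to $u\ge2^{-j}$, with $j\ge1$, then its image under $f$ contains a path in $Q$ joining $u=-2^{1-j}$ to $u=2^{1-j}$. So the wait $f^{k_0}$ produces a path from $u=-1$ to $u=1$ inside $|s|\le2^{-k_0}$.

Let $h=\min(k_0,k_1)$, and let $T$ be the size of $E_1$. Take a subpath which crosses the strip $|u-u^-|\le2^{-h/2}$. At its ends, Taylor's formula gives

$$u\circ E_1=\pm2^{-h/2}\,\partial_u(u\circ E_1)(u^-,0)+O(e^{CT}2^{-h}).$$

If $C_2$ is large, (3.4) shows that these two values have opposite signs and modulus at least $2^{-h}$. Moreover, the orbits of the subpath follow $E_1$ within $e^{CT}2^{-h/2}\le2^{-k/3}$, in position and in flight time. In particular the image lies in $Q$.

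We can therefore apply $f^{k_1}$ and continue. The last path meets $u=0$. By (3.1) and (3.3), the error of time in the wait $f^{k_i}$ is at most $Ck_i2^{-k_i}\le2^{-k/3}$. The argument uses only continuity along the path and uniform estimates, which proves the last assertion. □

**Lemma 3.** *If $I$ is small and $D$ is large, then for each $p\in I$ there is an orbit segment $y(t)$, $0\le t\le t^*$, from a point $(u^-,0)$ with $|u^-|\le1/2$ to a point $z(p)\in Q$, such that:*

1. *$z(p)$ is continuous, and the $u$-coordinates of $z(p_-)$ and $z(p_+)$ have opposite signs and modulus at least $c$;*
2. *$3D\le t^*\le CD$, and $\|y(t^*-t)\|\le Ce^{-ct}$ for $0\le t\le2D$;*
3. *the Poincaré map along $y$ takes the direction of the $u$-axis to a direction with slope $|ds/du|\le C$.*

*Proof.* At $p_0$ the branch $\Gamma$ meets $Q$ at a point $(0,s)$ with $|s|\le1/4$. Let $z_0(p)$ be the continuation of this point. By Assumption 2 (v), its $u$-coordinates at $p_\pm$ have opposite signs. By (iv), the trace of $\Lambda$ at $z_0(p)$ has bounded slope.

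The connection in (iii) persists on $I$, and passes through a point $(u_0(p),0)$ with $|u_0|\le1/4$. Start $y$ on the $u$-axis at a distance $\xi$ from this point, on the side from which orbits leave $O$ along $\Gamma$. Its endpoint $z(p)$ is continuous and tends uniformly to $z_0(p)$ as $\xi\to0$.

By transversality, $y$ spends a time $\tau$ comparable to $\log(1/\xi)$ in a fixed small neighbourhood of $O$, and a bounded time outside it. At the time $t$ before it leaves, its norm is at most $C(e^{-ct}+e^{-c(\tau-t)})$. Take $\xi=e^{-C'D}$, with $C'$ so large that $\tau\ge4D$. This gives assertions 1 and 2.

For assertion 3, lift the flow to the bundle of tangent planes. The point $(O,E^s\oplus E^u)$ is an equilibrium of the lifted flow. Its additional eigenvalues $\lambda_{ss}-\lambda_s$ and $\lambda_{ss}-\lambda_u$ are negative. So it is hyperbolic with one-dimensional unstable manifold, of which $(\Gamma,\Lambda)$ is a branch.

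Along the connection in (iii), the tangent plane of $W^u(\gamma)$ contains $X$, whose direction tends to $E^s$. It also contains a solution of the variational equation transverse to $W^s(O)$, whose direction tends to $E^u$. Thus the lifted connection lies in the stable manifold of the lifted equilibrium. As $\xi\to0$, the lift of $y$ by the tangent planes of $W^u(\gamma)$ therefore leaves arbitrarily close to $(\Gamma,\Lambda)$, uniformly on $I$. This proves assertion 3. □

Let $k=\lceil\mu_1\log n\rceil$, where the constant $\mu_1$ will be chosen later. Define two *cells*, each performed from left to right:

$$\text{cell }0:\ \ f^{2k},H,f^k;\qquad\qquad\text{cell }1:\ \ f^k,H,f^{2k}.$$

Both have the nominal duration $\Theta^*=3k\omega+t_H$.

**Lemma 4.** *Let $n$ be large, and let $w_0\dots w_{l-1}$ be a word in $0,1$ with $1\le l\le n^3$. There are $p\in I$ and a link $Z$ of size $CD$ which begins with the segment of Lemma 3 and has the following property. At the time $t^*+k\omega+j\Theta^*$, $0\le j<l$, it is within $Cn^32^{-k/3}$ of $A(p)$ if $w_j=0$, and of $B(p)$ if $w_j=1$.*

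*Proof.* Apply Lemma 2 to the path $p\mapsto z(p)$ and the cells $w_0,\dots,w_{l-1}$, merging adjacent waits. This selects $p$. Let $Z$ be $y$ followed by the resulting orbit. It ends on $u=0$, and its flight time is $O(D)$.

After the first $k$ returns of a cell $1$, the orbit is within $2^{-k/3}$ of $B(p)$. After the first $k$ returns of a cell $0$, it is within $C2^{-k}$ of $A(p)$, by (3.3). Adding the errors of time gives the stated estimate.

It remains to prove (3.4). We follow the image of the $u$-direction. Suppose that it enters a wait $f^{k'}$, $k'\ge k$, with slope $m_0\le M$. By (3.2) and (3.3), its successive slopes satisfy

$$m_{j+1}\le\frac{2^{-j}+m_j/2}{3-2^{j-k'}m_j}.$$

If $(M+2)2^{-k}\le1$, induction gives $m_j\le(M+2)2^{-j}$.

By transversality, $H$ takes directions of small slope near $B(p)$ to directions of bounded slope. Choose $M$ larger than this bound and the bound in Lemma 3. Then the estimate applies to every wait in turn, and the final slope is at most $1$.

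The inverse of the Poincaré map along $Z$ has derivative at most $e^{CD}$. So the final image of the unit vector has length at least $e^{-CD}$. Its $u$-component is at least half of its length, and (3.4) follows with $T=O(D)$. □

**Lemma 5.** *Given $\alpha$ and $\nu$, one can choose $\mu$ and $C_0$ so that the following holds for large $n$. If $\chi(G)\le q\le n$, then one of the data sets of Step 2 has $J^*\le N^{-1/\alpha}$.*

*Proof.* Let $g_v\in\{0,\dots,q-1\}$ be a proper colouring. Define a word of length $(m+1)q\le n^3$ by putting

$$(3.5)\qquad w_{eq+q-1-g_v}=1\quad\text{whenever $v$ is the larger end of the edge $e$},$$

and all other letters equal to $0$. Take $p$ and $Z$ from Lemma 4. From now on $p$ is fixed.

Choose an integer $K=O(D)$ which exceeds $C_2$ times the size of $Z$. To a pass belonging to $v$ assign the sequence

$$g_v\text{ cells }0,\quad f^K,\quad Z,\quad f^K,\quad (q-g_v)\text{ cells }0 .$$

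Its nominal duration $\Pi^*=q\Theta^*+2K\omega+t_Z$ is independent of $v$, and $3D\le\Pi^*\le CD$.

Apply Lemma 2 to the path $s=0$ and all the passes in succession. We obtain one solution $x(t)$ of (1.1). Its actual times differ from the nominal ones by at most $Cn^{\nu+2}2^{-k/3}$.

First use $(\Theta^*,\Pi^*,A(p),B(p))$ in Step 2. The nominal time at which pass $i$ reaches $z(p)$ is $(i-1)\Pi^*+g_v\Theta^*$ plus a constant. Shift time so that it equals

$$(3.6)\qquad T_i-k\omega-(q-1-g_v)\Theta^* .$$

The times in (a) precede (3.6) by at least $\Theta^*$ and at most $2D$. So they fall within $Z$, whose norm at those moments is at most $Ce^{-c\Theta^*}$ by Lemma 3.

At the time $T_i+eq\Theta^*$, $0\le e\le m$, the link displays the letter $w_{eq+q-1-g_v}$, by Lemma 4. For $e=0$ this letter is $0$. For an edge $e$ containing $v$ it is $1$ if $v$ is the larger end. It is $0$ if $v$ is the smaller end, because the two ends have different colours. These are the values required in (b) and (c).

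All residuals are therefore at most $Cn^{\nu+3}e^{-ck}$, with $c$ independent of $\mu_1$. Given $\mu$, choose $\mu_1$ so that this is at most $n^{-\mu}$.

Now round $\Theta^*,\Pi^*,A(p),B(p)$ to the grid of Step 1. The result satisfies (1.2) for a suitable $C_0$. Each observation time moves by at most $Cn^{\nu+3-\mu}$, and the speed of $x$ is bounded. Hence

$$J(x(0),p)\le CNn^{2(\nu+3-\mu)}.$$

By (1.4), this is at most $N^{-1/\alpha}$ if $\mu$ is large enough. □

We can now prove the general result.

**Theorem 1.** *Let (1.1) satisfy Assumptions 1 and 2, and let $0<\alpha<1$. Then it is NP-hard, under polynomial-time Turing reductions, to distinguish*

$$J^*\le N^{-1/\alpha}\qquad\text{from}\qquad J^*\ge N^{1-\alpha}.$$

*This remains true for data sets in which $t_{j+1}-t_j\ge1$, $t_N=O(N)$, the $d_j$ are bounded and take at most three values, and every number has $O(\log N)$ digits.*

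*Proof.* Take $\nu>6/\alpha$, and then $\mu$ and $C_0$ from Lemma 5. By (1.4), $N^{1-\alpha}\le\delta^2n^\nu/2$ for large $n$.

By Lemma 5 the algorithm of §1 receives the answer "small", and stops, at some $q\le\chi(G)$. The data set which received this answer has $J^*<N^{1-\alpha}$. Lemma 1 now gives

$$q\le\chi(G)\le C_0C_1q\log n .$$

Thus the algorithm approximates $\chi(G)$ within a factor $O(\log n)$, which is NP-hard by [18]. □

*Remark 1.* The constant solution $O$ has $J=O(N)$. So the exponent $1-\alpha$ cannot be replaced by one greater than $1$.

*Remark 2.* The theorem also holds in the unconstrained form of [11], where only the initial value is unknown. Let $p$ range over the line containing the segment, adjoin $dp/dt=0$, and observe all four components. Append to each $d_j$ the same number $\hat p\in I$, which is also enumerated in Step 1. Lemma 5 is unchanged. In Lemma 1 the bound on $J$ forces $|p-\hat p|\le\delta n^{-3}$, so that $p\in\mathscr P$.

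## §4. The Lorenz Equations

The notation of this section is independent of §§2 and 3. Consider

$$(4.1)\qquad x'=\sigma(y-x),\qquad y'=\rho x-y-xz,\qquad z'=xy-bz .$$

Assumption 1 holds for every compact $\mathscr P\subset\{\sigma>0,\ \rho>1,\ b>0\}$. Indeed, the origin has one positive and two negative eigenvalues, and $x^2+y^2+(z-\sigma-\rho)^2$ decreases outside a fixed ball.

To verify Assumption 2 we perturb the known integrable case $\sigma=1/3$, $b=0$ (see [16]). Other connecting orbits and chaotic solutions for small $b$ have been studied in [5] and [10]. Put

$$b=\varepsilon,\qquad\sigma=\frac13+\frac95\varepsilon,\qquad r=\sigma(\rho-1),\qquad\lambda=\frac43,$$

and let $r$ range over a small fixed interval about $r_0=12\lambda^2$. With $v=\sigma(z-\rho+1)-x^2/2$, the equations become

$$(4.2)\qquad x''+(\sigma+1)x'+\Big(v+\frac{x^2}2\Big)x=0,\qquad v'=\Big(\sigma-\frac\varepsilon2\Big)x^2-\varepsilon(v+r).$$

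Differentiation shows that $F=x'^2+(\sigma+1)xx'+vx^2+x^4/4$ satisfies

$$(4.3)\qquad F'=-(\sigma+1)F+\varepsilon\Big\{\frac{17}{20}x^4-(v+r)x^2\Big\}.$$

The axis $x=x'=0$ is invariant. We say that its point $v=-\kappa(\kappa+\lambda)$, $\kappa>0$, has *level* $\kappa$. The origin $O$ of (4.1) is the point $v=-r$. We call its level $\kappa_0(r)$, so that $\kappa_0(r_0)=3\lambda$.

For $\varepsilon=0$ the axis consists of equilibria, with transverse eigenvalues $\kappa$ and $-\kappa-\lambda$. In this case (4.2) has the solutions

$$(4.4)\qquad x=\pm2\kappa\operatorname{sech}\kappa t,\qquad v=\lambda\kappa\tanh\kappa t-\kappa^2 ,$$

which we call *pulses*. They lie on $F=0$, and for $\kappa>\lambda$ they lead from level $\kappa$ to level $\kappa-\lambda$.

We apply Fenichel's theorem [7] to the normally hyperbolic segment $\lambda/2\le\kappa\le4\lambda$. It states that for small $\varepsilon$ the segment has locally invariant stable and unstable manifolds, each invariantly fibred over it. These objects are of any prescribed finite smoothness, jointly in $(\varepsilon,r)$.

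Choose transverse coordinates $a,c$ in which the two manifolds are $a=0$ and $c=0$, respectively. Then $a'$ is $a$ times a positive function. Divide the vector field by this function, which does not change the orbits. On the two manifolds define $\kappa$ as the level of the base point of the fibre for the new field, and extend it smoothly. For $|a|,|c|\le\delta_0$, with $\delta_0$ small and fixed, we obtain

$$(4.5)\qquad \dot a=a,\qquad\dot c=-\theta c,\qquad\dot\kappa=\varepsilon g(\kappa,r,\varepsilon)+ac\,h .$$

Here $\theta,g,h$ have bounded derivatives up to the second order, and $g$ has the sign of $\kappa_0(r)-\kappa$. We may assume $\theta\ge6/5$, because $\theta=1+\lambda/\kappa\ge5/4$ on the axis when $\varepsilon=0$. Let $\varphi_T$ be the flow of $d\kappa/dT=g$.

**Lemma 6.** *Let $\varepsilon$ be small and $\ell$ large. The orbit starting at $|a|=\delta_0e^{-\ell}$, $|c|=\delta_0$, $\kappa=\kappa_1\in[2\lambda/3,5\lambda/2]$ reaches $|a|=\delta_0$ with*

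$$c=O(e^{-7\ell/6}),\qquad\kappa=\varphi_{\varepsilon\ell}(\kappa_1)+O(e^{-\ell/2}).$$

*The first derivatives of the remainders with respect to $\ell,\kappa_1,r$ obey the same bounds, uniformly in $\varepsilon$.*

*Proof.* For $0\le t\le\ell$ we have $|a|=\delta_0e^{t-\ell}$ and $|c|\le\delta_0e^{-6t/5}$, so that $|ac|\le\delta_0^2e^{-\ell}$. Gronwall's lemma gives

$$(4.6)\qquad |\kappa(t)-\varphi_{\varepsilon t}(\kappa_1)|\le C\ell e^{-\ell+C\varepsilon\ell}.$$

In particular $\kappa$ stays in the segment.

Let $\partial$ be the derivative with respect to $\ell$, $\kappa_1$ or $r$ at fixed $t$. Put $U=\partial\log|c|$ and $V=\partial\kappa$. Then

$$|\dot U|\le C(1+|V|+|c||U|),\qquad|\dot V|\le C\varepsilon(1+|V|)+Ce^{-\ell}(1+|U|+|V|).$$

For $0<\zeta<1$ the function $Y=1+\zeta|U|+|V|$ therefore satisfies

$$\dot Y\le C(\zeta+|c|+\varepsilon+e^{-\ell}/\zeta)Y.$$

Fix $\zeta$ small. For small $\varepsilon$ and large $\ell$ we get $Y\le Ce^{t/30}$. Hence $\partial c=cU=O(e^{-7\ell/6})$ at $t=\ell$.

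Next subtract the variational equation of $\varphi$ from that of $\kappa$. By (4.6), the difference $W=V-\partial\varphi_{\varepsilon t}(\kappa_1)$ satisfies $|\dot W|\le C\varepsilon|W|+Ce^{-3\ell/4}$ and $W(0)=0$. So $W=O(e^{-\ell/2})$.

Finally, differentiating the end time $t=\ell$ adds the terms $\dot c$ and $\dot\kappa-\varepsilon g(\varphi_{\varepsilon\ell}(\kappa_1),r,\varepsilon)$. They obey the stated bounds by (4.5) and (4.6). □

On the sections $\Sigma^\pm=\{a=\pm\delta_0\}$ we use the coordinates $(\kappa,s)$, where

$$c=\varepsilon^{9/8}s,\qquad|s|\le1,\qquad 7\lambda/4\le\kappa\le13\lambda/4 .$$

The orbit of such a point follows a pulse and arrives at $|c|=\delta_0$. Denote its other coordinates there by $(a_1,\kappa_1)$.

**Lemma 7.** *As $\varepsilon\to0$, we have*

$$\kappa_1\to\kappa-\lambda,\qquad a_1/\varepsilon\to\Omega^\pm(\kappa,r)\,\Delta(\kappa,r)$$

*in the $C^1$ norm with respect to $(\kappa,s,r)$. Here $\Omega^\pm$ does not vanish, and*

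$$(4.7)\qquad\Delta(\kappa,r)=\frac{49\kappa^2-16\lambda^2}{15}-r .$$

*Proof.* The pair $(a_1,\kappa_1)$ is a $C^2$ function of $(c,\kappa,r,\varepsilon)$. It equals $(0,\kappa-\lambda)$ for $c=\varepsilon=0$. Since $c=\varepsilon^{9/8}s$, it suffices to compute $\partial a_1/\partial\varepsilon$ at $c=\varepsilon=0$. We use Melnikov's method.

Take the orbit on $c=0$ with level $\kappa$ at $\Sigma^\pm$, and the orbit on $a=0$ with level $\kappa-\lambda$ at the arrival section. Let $P^u$ and $P^s$ be the points where they meet $x'=0$ near the peak of the pulse. Both are within $O(\varepsilon)$ of the peak.

In the original time, follow $P^u$ backward and $P^s$ forward for $|t|\le\varepsilon^{-1/2}$. The levels near the axis drift by $O(\varepsilon^{1/2})$, and the rates of approach to the axis are near $\kappa>\lambda$. So $|x|+|x'|\le Ce^{-\lambda|t|}$ on both arcs. Integrating (4.3) and using dominated convergence, we obtain

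$$(4.8)\qquad F(P^u)-F(P^s)=\varepsilon\int_{-\infty}^\infty e^{\lambda t}\Big\{\frac{17}{20}x^4-(v+r)x^2\Big\}dt+o(\varepsilon),$$

where the integral is taken along (4.4).

On a pulse we have $(x^2)''=4\kappa^2x^2-\frac32x^4$ and $vx^2=-\lambda xx'-\kappa^2x^2$. Put $S=\int e^{\lambda t}x^2dt>0$. Integration by parts gives

$$\int e^{\lambda t}x^4dt=\frac23(4\kappa^2-\lambda^2)S,\qquad\int e^{\lambda t}vx^2dt=\Big(\frac{\lambda^2}2-\kappa^2\Big)S .$$

Hence the integral in (4.8) equals $S\Delta$.

Extend $a_1$ to a neighbourhood of the peak as a function constant on orbits. For $\varepsilon=0$, both $a_1$ and $F$ vanish on the surface of pulses and have nonzero gradients there; note that $\partial F/\partial v=x^2$. Their gradients are thus proportional, with a nonzero smooth factor. Since $a_1(P^s)=0$, the lemma follows from (4.8). □

**Theorem 2.** *For every sufficiently small $b>0$ and $\sigma=1/3+9b/5$ there is a number $\rho_b$ at which (4.1) satisfies Assumption 2 with $p=\rho$. Moreover $\rho_b\to65$ as $b\to0$.*

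*Consequently, the conclusion of Theorem 1 holds for (4.1) with any compact $\mathscr P\subset\{\sigma>0,\rho>1,b>0\}$ which contains a segment in the $\rho$-direction about one of these points. In particular it holds when these $\sigma,b$ are known and only $\rho\in[64,66]$ and the initial value are unknown. It also holds for the box*

$$(4.9)\qquad 1/3\le\sigma\le20,\qquad2\le\rho\le100,\qquad b_0\le b\le5,$$

*if $b_0>0$ is sufficiently small.*

*Proof.* The eigenvalues at $O$ are $-\varepsilon$ and two numbers near $3\lambda$ and $-4\lambda$. This gives (i). We verify the other conditions in three stages. Let $\kappa_*(r)$ be the positive zero of $\Delta$. It is simple, and $\kappa_*(r_0)=2\lambda$.

*First stage: condition (ii).* Let $R^\pm$ be the part $7\lambda/4\le\kappa\le9\lambda/4$ of $\Sigma^\pm$, and fix signs $i,j$. Consider orbits which go from $(\kappa,s)\in R^i$ to $(\bar\kappa,\bar s)\in R^j$ by one pulse and one passage with $\ell=T/\varepsilon$. By Lemma 6 they are given by

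$$\frac{a_1}\varepsilon=j\,\frac{\delta_0e^{-T/\varepsilon}}\varepsilon,\qquad\bar\kappa=\varphi_T(\kappa_1)+O(e^{-T/(2\varepsilon)}),\qquad\bar s=O(\varepsilon^{-9/8}e^{-7T/(6\varepsilon)}).$$

For $T$ in a compact subset of $(0,\infty)$, Lemmas 6 and 7 show that these equations converge in $C^1$ to

$$\Omega^i\Delta(\kappa,r)=0,\qquad\bar\kappa=\varphi_T(\kappa-\lambda),\qquad\bar s=0 .$$

We have $\kappa_*-\lambda<\bar\kappa<\kappa_0$, and $g>0$ below $\kappa_0$. So for given $(s,\bar\kappa,r)$ the limit equations have a nondegenerate solution $(\kappa,T,\bar s)$ with $T>0$. By the implicit function theorem, a branch of the return map is given in Shilnikov's cross form (cf. [15]) by

$$(\kappa,\bar s)=\Psi_{ij}(s,\bar\kappa,r),\qquad\Psi_{ij}\to(\kappa_*(r),0)\ \text{ in }C^1 .$$

For any sequence of signs $(i_n)$, the equations

$$(\kappa^{(n)},s^{(n+1)})=\Psi_{i_ni_{n+1}}(s^{(n)},\kappa^{(n+1)},r)$$

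thus define a contraction in the supremum norm, whose constant tends to $0$. A two-sided sequence determines one orbit. A sequence for $n\ge0$, with $s^{(0)}$ prescribed, determines a graph $\kappa=\phi(s,r)$. A sequence for $n\le0$, with $\kappa^{(0)}$ prescribed, determines a graph $s=\psi(\kappa,r)$. The uniform contraction principle gives

$$(4.10)\qquad\phi\to\kappa_*(r),\qquad\psi\to0\qquad\text{in }C^1 .$$

The constant sequence $+$ gives a periodic orbit $\gamma$. Its return map strongly contracts the graph $\phi$ and strongly expands the graph $\psi$, so $\gamma$ is a hyperbolic saddle. Graphs $\phi$ whose sequences end in $+,+,\dots$ lie in $W^s(\gamma)$. Graphs $\psi$ whose sequences begin with $\dots,+,+$ lie in $W^u(\gamma)$. The sequence with a single sign $-$ therefore gives a homoclinic orbit, which is transverse by (4.10).

*Second stage: condition (iii).* By Lemma 7 and (4.10), the function $a_1$ has a simple zero near $\kappa_*$ on the graph $s=\psi$ through $\gamma$. The surface $a=0$ lies in $W^s(O)$, so this zero is a transverse connection from $\gamma$ to $O$. It arrives at a level near $\lambda$.

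On $a=0$ we have $\dot\kappa=\varepsilon g$, and the strong stable manifold of $O$ is $\kappa=\kappa_0$. The connection never attains this level, so it is not in that manifold.

*Third stage: conditions (iv) and (v).* Let $\Gamma$ be the branch $c=0$, $\kappa=\kappa_0(r)$, $a>0$. The planes $\Lambda$ are tangent to the invariant surface $c=0$. Their trace on $\Sigma^+$ is the line $s=0$.

Near $\kappa=3\lambda$ we have $\Delta\ne0$. So after the first pulse,

$$\ell=\log(\delta_0/|a_1|)=\log(1/\varepsilon)+O(1),$$

with bounded derivatives in $\kappa$ and $r$. Thus $\varepsilon\ell\to0$ and $e^{-7\ell/6}=o(\varepsilon^{9/8})$. By Lemma 6, the point $(\kappa,0)$ is carried to a point $(\bar\kappa,\bar s)$ of one rectangle $R^j$, and

$$(4.11)\qquad(\bar\kappa,\bar s)\to(\kappa-\lambda,0)\qquad\text{in }C^1 .$$

In $R^j$ take the graph $\phi$ of the sequence $j,+,+,\dots$, which lies in $W^s(\gamma)$. The displacement $\bar\kappa-\phi(\bar s,r)$ of $\Gamma$ from this graph converges in $C^1$ to

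$$\kappa_0(r)-\lambda-\kappa_*(r).$$

This function vanishes at $r_0$, with derivative

$$\frac1{7\lambda}-\frac{15}{196\lambda}=\frac{13}{196\lambda}\ne0 .$$

Hence the displacement has a simple zero $r_\varepsilon\to r_0$. This gives $\Gamma\subset W^s(\gamma)$ and (v). The transversality in (iv) follows from (4.10) and (4.11). Finally, $\rho_b=1+r_\varepsilon/\sigma\to1+36\lambda^2=65$. □

**Corollary.** *Let $\mathscr P$ be the box (4.9), with $b_0$ rational and sufficiently small, and let $0<\alpha<1$. Unless P = NP, no polynomial-time algorithm returns a rational point $(\eta,p)\in\mathbf R^3\times\mathscr P$ with $J\le N^{1-\alpha}/2$ for every data set as in Theorem 1 with $J^*\le N^{-1/\alpha}$.*

*Proof.* Run such an algorithm for its allotted time on any data set of Theorem 1. Answer "large" unless it returns a point with $p\in\mathscr P$ and $\|\eta-d_1\|^2\le N$. For such a point, the solution of (4.1) and the length of the interval are polynomially bounded. Solutions of a fixed polynomial system can then be computed in polynomial time [14]. So we can evaluate $J$ within $1/8$, and answer "small" exactly when the computed value is below $\frac34N^{1-\alpha}$. This is a procedure as in Step 3. □

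In particular, unless P = NP, no polynomial-time choice of starting values, followed by polynomially much work of initial-value adjusting, quasilinearization or multiple shooting, can always produce such a fit.

*Remark 3.* Assumption 2 consists of hyperbolicity and transversality conditions. So the hardness in Theorem 2 persists under all sufficiently small smooth perturbations of the family which keep $O$ at rest and vanish outside a fixed ball.

*Remark 4.* For $\sigma=10$ and $b=8/3$, computations indicate a connection from $O$ to a saddle periodic orbit at $\rho\approx24.06$ [9]. A rigorous verification of Assumption 2 there would extend the result to these values. We have not carried it out.
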